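# Differentially Private Secure Multiplication with Public Syndromes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Cadambe showed that $\mathsf T+\mathsf E+2\mathsf A+1$ nodes can approximately multiply two real inputs with differential privacy (DP) against $\mathsf T$ colluders, despite $\mathsf E$ erasures and $\mathsf A$ adversaries. Their errors are located by a trusted decoder. We ask how many nodes are needed when the $2\mathsf A\ge2$ parity checks that locate the errors are made public. We keep independent additive noise and nodes that return the exact product of their shares, and we allow any decoder that is linear up to a function of the syndrome.

Under pure DP and a given bound on the input variance, one more node restores the known privacy-accuracy trade-off. Without it, the error grows at least linearly with that bound. If a single scheme must have bounded error for all variances, then under $(\epsilon,\delta)$-DP with small $\delta>0$ and $2\mathsf A\le\mathsf T$, exactly $\mathsf T+\mathsf E+3\mathsf A+1$ nodes are needed.

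## I. Introduction

The BGW protocol [1] multiplies secret-shared inputs with perfect privacy when a majority of the nodes is honest. Over the reals, Cadambe, Devulapalli, Jeong and Calmon [2] removed the honest majority by accepting DP leakage and a mean square error, and they found the optimal trade-off for linear decoders. Hu and Cadambe [3] attained this trade-off in the presence of erasures and adversaries. In their scheme the local products lie close to a Reed–Solomon (RS) code of dimension $\mathsf T+1$, so the Berlekamp–Welch algorithm can locate the errors.

A linear decoder can be realized by secure summation, without showing any individual result to anyone. Locating errors is nonlinear, and in [3] it is done by a party that sees every result. The classical way to avoid such a party is to compute the syndrome by secure summation and publish it [1], [5]. For an exact code this is harmless, because the honest syndrome is zero. For an approximate code, the honest syndrome is a small but nonzero function of the noise that protects the inputs. In the five-node instance of [3], it lets two colluders narrow the input pair to two candidates.

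This paper determines the cost of publishing the syndrome. For $\mathsf A\ge1$ and the model of Section II, the numbers of nodes are as follows.

| Setting | Nodes |
|---|---|
| Secret syndrome, pure DP [3] | $\mathsf T+\mathsf E+2\mathsf A+1$ suffice |
| Public syndrome, pure DP, accuracy of [3] for a given large variance bound | $\mathsf T+\mathsf E+2\mathsf A+2$ are necessary and sufficient |
| Public syndrome, $(\epsilon,\delta)$-DP with small $\delta>0$, error bounded over all variances, $2\mathsf A\le\mathsf T$ | $\mathsf T+\mathsf E+3\mathsf A+1$ are necessary and sufficient |

The condition $2\mathsf A\le\mathsf T$ holds throughout the honest-minority regime $\mathsf T+\mathsf E+2\mathsf A+1\le\mathsf N\le2\mathsf T$ of [3]. Our converses assume neither polynomial encoding nor a particular noise distribution.

*Related works:* Our schemes build on the layered noise of [2], [3]. The extension to more multiplicands [4] writes the decoding error as a product of estimation errors, and we use that identity. These works impose privacy on the stored shares only. Real-valued error correction is studied in [6], and together with privacy in [7]. That approximation residuals can reveal secrets is known for homomorphic encryption [8], where added noise is a remedy [9]. The last step of our second converse is in the spirit of the Singleton bound for products of codes [10]. To our knowledge, public syndromes have not been considered for DP multiplication.

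*Notations:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm. The restriction of $\mathbf v$ to a set $\mathcal T$ is $\mathbf v_{\mathcal T}$. System parameters are set in sans-serif.

## II. System Model and Main Results

### A. System Model

Let $\mathsf T,\mathsf A\ge1$, $\mathsf E\ge0$ and $\mathsf K\triangleq\mathsf N-\mathsf E-2\mathsf A\ge1$. For inputs $A,B\in\mathbb R$, node $i\in[\mathsf N]$ stores and computes

$$\tilde A_i=a_iA+\tilde R_i,\qquad \tilde B_i=b_iB+\tilde S_i,\qquad \tilde C_i=\tilde A_i\tilde B_i. \tag{1}$$

Here $a_i,b_i$ are constants. The noise vectors $\tilde{\mathbf R},\tilde{\mathbf S}$ have zero mean and finite variance, and are independent of each other and of the inputs.

A set $\mathcal S$ of $\mathsf N-\mathsf E$ nodes survives, independently of the data. It submits $\mathbf y=\mathbf c+\mathbf e$, where $\mathbf c=(\tilde C_i)_{i\in\mathcal S}$ and $\mathbf e$ has at most $\mathsf A$ nonzero entries.

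**Definition 1 (Syndrome decoder):** For each $\mathcal S$, a scheme specifies a matrix $\mathbf H$ with $2\mathsf A$ rows in which any $2\mathsf A$ columns are independent, a vector $\mathbf w$, and a Borel function $g$. The estimate is

$$\tilde C=\mathbf w^T\mathbf y+g(\mathbf H\mathbf y). \tag{2}$$

The syndrome $\mathbf H\mathbf y$ is public. The sum $\mathbf w^T\mathbf y$ goes only to the recipient of the product, who does not collude with the nodes.

The condition on $\mathbf H$ says that distinct error patterns have distinct syndromes. Berlekamp–Welch decoding, followed by interpolation and a fixed linear estimate, has the form (2). Indeed, the locator depends only on the syndrome, and the estimates from two retained sets differ by a parity check.

**Definition 2 (Mean square error):** $\mathtt{MSE}_\eta$ is the supremum of $\mathbb E[(\tilde C-AB)^2]$ over all $\mathcal S$, all independent zero-mean inputs with $\mathbb E[A^2],\mathbb E[B^2]\le\eta$, and all random errors $\mathbf e$. The errors may depend on the inputs and on all the noise.

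**Definition 3 (Privacy with a public syndrome):** The view of a set $\mathcal T$ is $(\tilde{\mathbf A}_{\mathcal T},\tilde{\mathbf B}_{\mathcal T},\mathbf H\mathbf c)$. Let $\mathbb P_{A,B}$ be its law for fixed inputs. A scheme is $(\epsilon,\delta)$-private if

$$\mathbb P_{A,B}(\mathcal B)\le e^\epsilon\,\mathbb P_{A',B'}(\mathcal B)+\delta$$

for all $\mathcal S$, all $|\mathcal T|\le\mathsf T$, all Borel sets $\mathcal B$, and all input pairs that differ in one coordinate by at most $1$.

Errors chosen from the colluders' shares add nothing to this view. With $\delta=0$ and the syndrome removed, this is the $\mathsf T$-node $\epsilon$-DP of [2], [3].

### B. Main Results

Let $\sigma^*(\epsilon)^2$ be the least variance of an $\epsilon$-DP additive noise. Its closed form [11] is continuous in $\epsilon>0$. The optimal error of linear decoders for $\mathsf T<\mathsf N\le2\mathsf T$ [2], which [3] attains with a secret syndrome, is

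$$\mathtt{MSE}^*=\frac{\eta^2\sigma^*(\epsilon)^4}{(\eta+\sigma^*(\epsilon)^2)^2}\le\sigma^*(\epsilon)^4 .$$

The first two theorems concern pure DP and a given variance bound.

**Theorem 1:** Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+2$. For all $\epsilon,\eta,\zeta>0$, there is an $(\epsilon,0)$-private scheme with $\mathtt{MSE}_\eta\le\mathtt{MSE}^*+\zeta$.

*Proof:* See Section III-C.

**Theorem 2:** Let $\mathsf N\le\mathsf T+\mathsf E+2\mathsf A+1$. For every integer $n$ with $1\le n\le\sqrt\eta$, every $(\epsilon,0)$-private scheme satisfies

$$\mathtt{MSE}_\eta\ge10^{-8}\,n^2e^{-2n\epsilon}\,\eta .$$

*Proof:* See Section IV-B.

**Remark 1:** Since $\mathtt{MSE}^*$ is bounded in $\eta$, the threshold in Theorem 1 is exact for each $\epsilon$ and all large $\eta$. For $\epsilon\le1$ and $\eta\ge\epsilon^{-2}$, taking $n=\lfloor1/\epsilon\rfloor$ gives a lower bound of order $\eta/\epsilon^2$. Giving every node the same Laplace-perturbed inputs already achieves $8\eta/\epsilon^2$, with a zero honest syndrome. In this range, coding without the extra node gains at most an absolute constant factor, which we have not optimized.

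The next two theorems concern a single scheme that works for every $\eta$.

**Theorem 3:** Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1+\min(\mathsf A,\mathsf T)$. For all $\epsilon,\delta,\zeta>0$, there is an $(\epsilon,\delta)$-private scheme with $\sup_\eta\mathtt{MSE}_\eta\le\sigma^*(\epsilon)^4+\zeta$.

*Proof:* See Section III-D.

**Theorem 4:** Let $\mathsf N\le\mathsf T+\mathsf E+2\mathsf A+\min(\mathsf A,\lfloor\mathsf T/2\rfloor)$. If a scheme is $(\epsilon,\delta)$-private for some $\epsilon<\infty$ and $0\le\delta\le2^{-\mathsf N-2}$, then $\inf_{\eta\ge1}\mathtt{MSE}_\eta/\eta>0$.

*Proof:* See Section IV-C.

**Remark 2:** For $2\mathsf A\le\mathsf T$, Theorems 3 and 4 meet at $\mathsf T+\mathsf E+3\mathsf A+1$. The $2\mathsf A$ public checks therefore cost as much as $\mathsf A$ further colluders, each of whom would see two numbers.

## III. Proposed Coding Schemes

We first show how a syndrome leaks, and then give the error correction method and the two constructions.

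### A. Illustrative Example

Take $\mathsf N=5$, $\mathsf T=2$, $\mathsf A=1$ and $\mathsf E=0$. The scheme of [3] gives node $i$ the values at $x_i$ of

$$p(x)=A+R_1+\alpha_2R_2x+\alpha_1R_1x^2,\qquad q(x)=B+S_1+\alpha_2S_2x+\alpha_1S_1x^2 .$$

With $\pi(x)=(x-x_1)(x-x_2)$, write $p=p_0+p_1x+\alpha_1R_1\pi$ and $q=q_0+q_1x+\alpha_1S_1\pi$. Nodes 1 and 2 know $p_0,p_1,q_0,q_1$. The syndrome for the $(5,3)$ RS code reveals the two leading coefficients of $pq$, which are

$$\alpha_1^2R_1S_1\qquad\text{and}\qquad\alpha_1(p_1S_1+q_1R_1)-2(x_1+x_2)\alpha_1^2R_1S_1 .$$

The two nodes thus learn the sum and the product of $p_1S_1$ and $q_1R_1$. Almost surely, at most two candidates remain for $(R_1,S_1)$, and hence for $(A,B)$, however small $\alpha_1$ and $\alpha_2$ are. This does not contradict [3], where the syndrome stays with the decoder.

### B. Codes and Error Correction

If $\mathsf K\ge2\mathsf T+1$, real Shamir sharing with sufficiently wide Laplace coefficients is $\epsilon$-DP, and its products are exact RS codewords. The honest syndrome and the error are then zero. We therefore assume $\mathsf K\le2\mathsf T$. This forces $\mathsf T\ge2$ in Theorem 1 and $\mathsf A\le\mathsf T-1$ in Theorem 3.

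Set $x_i=i$, identify functions of $x$ with their evaluation vectors, and let

$$\mathcal L_m=\operatorname{span}\{x^{-1},1,x,\dots,x^{m-2}\}.$$

On $\mathcal S$, the space $\mathcal L_{\mathsf K}$ is a generalized RS code of dimension $\mathsf K$. Let $\mathbf H$ be a parity-check matrix for it. Fix vectors $\boldsymbol\psi_{-1},\boldsymbol\psi_0$ whose inner products with a codeword give its coefficients of $x^{-1}$ and $1$.

**Lemma 1:** Let $\hat{\mathbf e}$ minimize $\|\mathbf H\mathbf y-\mathbf H\hat{\mathbf e}\|$ among vectors with at most $\mathsf A$ nonzero entries. Then $\|\mathbf e-\hat{\mathbf e}\|\le C_{\mathbf H}\|\mathbf H\mathbf c\|$, where $C_{\mathbf H}$ depends only on $\mathbf H$.

*Proof:* By minimality, $\|\mathbf H(\mathbf e-\hat{\mathbf e})\|\le2\|\mathbf H\mathbf c\|$. The difference has at most $2\mathsf A$ nonzero entries, and any $2\mathsf A$ columns of $\mathbf H$ are independent. ∎

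Both schemes output $\tilde C=\mathbf w^T(\mathbf y-\hat{\mathbf e})$, with ties broken in a fixed order. This has the form (2).

### C. Scheme for a Given Variance Bound

Choose $\epsilon'<\epsilon$ and a symmetric $\epsilon'$-DP noise $U$ whose variance $\sigma^2$ is as close to $\sigma^*(\epsilon)^2$ as desired. Let $\epsilon_0=(\epsilon-\epsilon')/2$, and let $\Pi$ be the space of polynomials of degree less than $\mathsf T$. For $|\mathcal T|=\mathsf T$, put

$$u^{\mathcal T}(x)=x^{-1}\prod_{i\in\mathcal T}(1-x/x_i)\in x^{-1}+\Pi .$$

We need an approximate sharing of $U$ that is bounded and still satisfies pure DP.

**Lemma 2:** For every $\tau>0$, there are $\rho>0$ and a bounded zero-mean random vector $\mathbf P\in\mathbb R^{\mathsf N}$, jointly distributed with $U$, with the following properties.

1. $\mathbf P=\mathbf P^0+\mathbf D$, where $\mathbf P^0\in Ux^{-1}+\Pi$ and $\mathbb E\|\mathbf D\|^2\le\tau$.
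2. Suppose $\|\mathbf u-u^{\mathcal T}\|\le\rho$ for some $\mathcal T$. Then the conditional law of the coset $\mathbf P+\mathbb R\mathbf u$ given $U$ changes by a factor of at most $e^{\epsilon_0}$ when $U$ changes by at most $1$.

*Proof:* We place a uniform floor under a Laplace-type density, a variant of the folklore method of obtaining pure DP by mixing with a uniform law.

Let $\bar U$ be $U$ clipped to $[-\Lambda,\Lambda]$. Define the norm $\|\mathbf z\|_*=\|\mathbf z_\Pi\|/M+\|\mathbf z_\perp\|/\beta$, using the components of $\mathbf z$ in $\Pi$ and $\Pi^\perp$. For $\|\mathbf m\|_*\le L$, let

$$f_{\mathbf m}(\mathbf z)=\exp\big(-\min(\|\mathbf z-\mathbf m\|_*,L)\big)\quad\text{on }\Omega=\{\|\mathbf z\|_*\le2L\},$$

and let $f_{\mathbf m}=0$ outside $\Omega$. This is a constant on $\Omega$ plus a translate of one fixed bump contained in $\Omega$. Its integral is therefore independent of $\mathbf m$.

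Take $L\ge\Lambda\|x^{-1}\|_*+\epsilon_0$. Given $U$, draw $\mathbf P$ with density proportional to $f_{\mathbf m}$, where $\mathbf m=\bar Ux^{-1}$. Then $\mathbf P$ is bounded and symmetric.

Let $\mathbf D=(\mathbf P-Ux^{-1})_\perp$. Then

$$\mathbb E\|\mathbf D\|^2\le2\|x^{-1}\|^2\,\mathbb E(U-\bar U)^2+2\beta^2\,\mathbb E\|\mathbf P-\mathbf m\|_*^2 .$$

As $L\to\infty$, the floor contributes $O(L^{\mathsf N+2}e^{-L})$ to the last expectation, which tends to $\mathsf N(\mathsf N+1)$ for any norm. Hence property 1 holds for large $\Lambda$, small $\beta$, any $M$, and then large $L$.

Choose $M$ so that $\|u^{\mathcal T}-x^{-1}\|_*\le\epsilon_0/2$ for all $\mathcal T$. Choose $\rho$ so that every $\mathbf u$ in property 2 satisfies $\|\mathbf u-x^{-1}\|_*\le\epsilon_0$. Changing $U$ by at most $1$ moves $\mathbf m$ to $\mathbf m+tx^{-1}$ with $|t|\le1$. Pointwise, $f_{\mathbf m+tx^{-1}}\le e^{\epsilon_0}f_{\mathbf m+t\mathbf u}$. Finally, $f_{\mathbf m+t\mathbf u}$ and $f_{\mathbf m}$ have the same integral along every line parallel to $\mathbf u$. This proves property 2. ∎

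Let $(V,\mathbf Q)$, with $\mathbf Q=\mathbf Q^0+\mathbf D'$, be an independent copy of $(U,\mathbf P)$. Let $\xi,\xi'$ be independent uniform signs. Put $\bar A=A+U$ and $\bar B=B+V$. For a small $\alpha>0$, the shares are

$$\tilde A_i=\bar A+\xi x_i+\alpha P_i,\qquad \tilde B_i=\bar B+\xi'x_i+\alpha Q_i. \tag{3}$$

The ramps $\xi x_i$ and $\xi'x_i$ ensure that, whatever the inputs are, at most one share of each input is close to zero.

*1) Privacy Analysis:* By symmetry it suffices to treat $A$. We condition on the entire vector $\tilde{\mathbf B}$ and on both signs.

Let $q$ be a constant that bounds all $|Q_i|$, and take $\alpha q\le1/4$. Let $j$ minimize $|\tilde B_j|$. Distinct entries of $\tilde{\mathbf B}$ differ by at least $1/2$, so $|\tilde B_i|\ge1/4$ for $i\ne j$. Put $\ell(x)=\tilde B_j+\xi'(x-x_j)$, and define

$$u_j=u^{\mathcal T}(x_j),\qquad u_i=u^{\mathcal T}(x_i)\,\ell(x_i)/\tilde B_i\quad(i\ne j).$$

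Since $|\ell(x_i)-\tilde B_i|\le2\alpha q$, we have $\|\mathbf u-u^{\mathcal T}\|\le8\alpha q\|u^{\mathcal T}\|$. This is at most $\rho$ for small $\alpha$, uniformly in $\tilde{\mathbf B}$.

The vector $\mathbf u$ vanishes on $\mathcal T$, and

$$\mathbf u\circ\tilde{\mathbf B}=u^{\mathcal T}\ell\in\mathcal L_{\mathsf T+2}\subseteq\mathcal L_{\mathsf K}.$$

The last inclusion uses the extra node. It follows that adding a multiple of $\mathbf u$ to $\mathbf P$ changes neither the colluders' shares nor the syndrome. The view is thus a function of $A+U$ and $\mathbf P+\mathbb R\mathbf u$.

Let $\mu_U$ be the conditional law of this coset. For an event $\mathcal B$ concerning the pair, let $\mathcal B_z$ be its section at $A+U=z$. For $|t|\le1$, Lemma 2 and the choice of $U$ give

$$\mathbb E\,\mu_U(\mathcal B_{A+t+U})\le e^{\epsilon_0}\,\mathbb E\,\mu_{U+t}(\mathcal B_{A+t+U})\le e^{\epsilon_0+\epsilon'}\,\mathbb E\,\mu_U(\mathcal B_{A+U}).$$

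Hence the scheme is $(\epsilon,0)$-private.

*2) Accuracy Analysis:* On $\mathcal S$, write $\mathbf c=\mathbf c^0+\alpha\boldsymbol\Delta$, where, with entrywise products,

$$\begin{aligned}\mathbf c^0&=(\bar A+\xi x)(\bar B+\xi'x)+\alpha(\bar A+\xi x)\mathbf Q^0+\alpha(\bar B+\xi'x)\mathbf P^0,\\ \boldsymbol\Delta&=(\bar A+\xi x)\mathbf D'+(\bar B+\xi'x)\mathbf D+\alpha\,\mathbf P\circ\mathbf Q .\end{aligned}$$

Since $\mathsf T\ge2$, we have $\mathbf c^0\in\mathcal L_{\mathsf T+2}$, and so $\mathbf H\mathbf c=\alpha\mathbf H\boldsymbol\Delta$. With remainders measured in $L^2$, independence gives

$$\boldsymbol\psi_{-1}^T\mathbf c^0=\alpha(\bar AV+\bar BU),\qquad\boldsymbol\psi_0^T\mathbf c^0=\bar A\bar B+O(\alpha),\qquad\boldsymbol\Delta=O(\sqrt\tau)+O(\alpha).$$

The constant in $O(\sqrt\tau)$ depends only on $\mathsf N,\eta,\sigma$. The constants in $O(\alpha)$ may also depend on the law of $\mathbf P$.

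Let $\lambda=\eta/(\eta+\sigma^2)$ and $\mathbf w=(2\lambda-\lambda^2)\boldsymbol\psi_0-(\lambda/\alpha)\boldsymbol\psi_{-1}$. As $\alpha\|\mathbf w\|$ is bounded, Lemma 1 yields, for every adversary,

$$\tilde C=AB-(A-\lambda\bar A)(B-\lambda\bar B)+O(\sqrt\tau)+O(\alpha).$$

The two factors are independent, and each has second moment at most $\eta\sigma^2/(\eta+\sigma^2)$. Choosing $\sigma$ close to $\sigma^*(\epsilon)$, then $\tau$ small, and then $\alpha$ small proves Theorem 1. ∎

**Remark 3:** The extra node can be traded for randomness at the nodes, which (1) does not allow. Let $\mathsf K=\mathsf T+1$ and remove the ramps from (3). As in noise flooding [9], let each node add independent Laplace noise of scale $\alpha^{3/2}$ to its product.

For two values of $\mathbf P$ in one coset of $\mathbb Ru^{\mathcal T}$, the products differ by a codeword plus a vector that vanishes on $\mathcal T$. That vector is uniformly $O(\alpha^2)$, because $\mathbf P$ and $\mathbf Q$ are bounded. The laws of the two syndromes thus differ by a factor $e^{O(\sqrt\alpha)}$, and the total privacy loss is at most $\epsilon'+\epsilon_0+O(\sqrt\alpha)\le\epsilon$. The new noise adds only $O(\sqrt\alpha)$ to $\boldsymbol\Delta$, so the error bound of Theorem 1 is again attained.

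### D. Scheme for All Variances

Here $\mathsf K\ge\mathsf T+\mathsf A+1$ and $\mathsf A\le\mathsf T-1$. Let $U,V$ be zero-mean $\epsilon$-DP noises of nearly minimal variance. Let $Z,Z'$ be polynomials of degree at most $\mathsf K-2$ with standard Gaussian coefficients. All these variables are independent. Put

$$\mathbf P=Z+\alpha\big(U+\alpha^2Z(0)\big)x^{-1},\qquad\tilde{\mathbf R}=U\mathbf 1+\alpha^2\mathbf P,$$

and define $\mathbf Q,\tilde{\mathbf S}$ from $V,Z'$ in the same way. Take $a_i=b_i=1$ and $\mathbf w=\boldsymbol\psi_0-\alpha^{-3}\boldsymbol\psi_{-1}$. Both noise vectors are codewords, and

$$\mathbf c=(AB-UV)\mathbf 1+(A+U)\tilde{\mathbf S}+(B+V)\tilde{\mathbf R}+\alpha^4\,\mathbf P\circ\mathbf Q. \tag{4}$$

*1) Privacy Analysis:* Let $|\mathcal T|=\mathsf T$. By (4), the view is a function of $A+U$, $B+V$ and

$$F(\mathbf P,\mathbf Q)=\big(\mathbf P_{\mathcal T},\mathbf Q_{\mathcal T},\mathbf H(\mathbf P\circ\mathbf Q)\big).$$

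We first show that $(Z,Z')\mapsto F(Z,Z')$ has a surjective differential at $Z=x^{\mathsf K-\mathsf T-1+\mathsf A}$, $Z'=x^{\mathsf K-\mathsf T-1}$. Both degrees are at most $\mathsf K-2$.

The first $2\mathsf T$ coordinates form a surjective linear map. Its kernel contains all pairs $(u,v)$ of multiples of $\prod_{i\in\mathcal T}(x-x_i)$ of degree less than $\mathsf T+\mathsf A$. The resulting polynomials $uZ'+Zv$ attain every degree from $\mathsf K-1$ to $\mathsf K+2\mathsf A-2$. Together with $\mathcal L_{\mathsf K}$ they span $\mathcal L_{\mathsf K+2\mathsf A}$, which evaluates onto $\mathbb R^{\mathcal S}$. Their syndromes therefore span $\mathbb R^{2\mathsf A}$, as required.

Append linear coordinates to $F$ to obtain a polynomial map $\Phi_0$ between spaces of equal dimension, with Jacobian nonzero almost everywhere. For fixed $U,V$, appending the same coordinates to $F(\mathbf P,\mathbf Q)$ gives a polynomial map $\Phi_\alpha$ of $(Z,Z')$. Its coefficients converge to those of $\Phi_0$ as $\alpha\to0$.

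All but an arbitrarily small part of the Gaussian mass lies in finitely many disjoint balls on which $\Phi_0$, and $\Phi_\alpha$ for small $\alpha$, are diffeomorphisms. For each ball, the image densities converge almost everywhere by the change of variables formula, and hence in $L^1$ by Scheffé's lemma.

Averaging over $U,V$, the total variation distance $\delta_\alpha$ between $(U,V,F(\mathbf P,\mathbf Q))$ and $(U,V,F(Z,Z'))$ tends to zero. Since $F(Z,Z')$ is independent of $(U,V)$, the view built from the second triple is $\epsilon$-DP. The actual view is therefore $(\epsilon,(1+e^\epsilon)\delta_\alpha)$-DP. There are finitely many pairs $(\mathcal S,\mathcal T)$, so one small $\alpha$ serves them all.

*2) Accuracy Analysis:* We have $\mathbf w^T\mathbf 1=1$, $\mathbf w^T\tilde{\mathbf R}=\mathbf w^T\tilde{\mathbf S}=0$ and $\|\mathbf w\|=O(\alpha^{-3})$. By (4) and Lemma 1,

$$|\tilde C-AB+UV|\le O(\alpha)\,\|\mathbf P\circ\mathbf Q\|$$

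for all inputs and all errors. Letting $\alpha\to0$ proves Theorem 3. ∎

## IV. Converse Analysis

Throughout this section we fix one surviving set $\mathcal S$.

### A. From Adversaries to Linear Estimates

For $\mathcal K\subseteq\mathcal S$ with $|\mathcal K|=\mathsf K$, let $\mathbf w^{\mathcal K}$ be the unique vector supported on $\mathcal K$ that differs from $\mathbf w$ by an element of the row space of $\mathbf H$. Define

$$\gamma_{\mathcal K}=\sum_iw_i^{\mathcal K}a_ib_i,\qquad r_{\mathcal K}=\sum_iw_i^{\mathcal K}b_i\tilde R_i,\qquad s_{\mathcal K}=\sum_iw_i^{\mathcal K}a_i\tilde S_i .$$

The next lemma eliminates the arbitrary function $g$.

**Lemma 3:** $\eta^2(\gamma_{\mathcal K}-1)^2+\eta\,\mathbb E[r_{\mathcal K}^2+s_{\mathcal K}^2]\le2\,\mathtt{MSE}_\eta$.

*Proof:* Run two independent executions with inputs uniform on $\{\pm\sqrt\eta\}$, and let $\mathbf c,\mathbf c'$ be their honest results. Let $\mathbf f$ be supported on $\mathcal S\setminus\mathcal K$ with $\mathbf H\mathbf f=\mathbf H(\mathbf c-\mathbf c')$. Split it as $\mathbf f_1+\mathbf f_2$, each with at most $\mathsf A$ nonzero entries.

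The submissions $\mathbf c-\mathbf f_1$ and $\mathbf c'+\mathbf f_2$ have the same syndrome, so their estimates differ by $(\mathbf w^{\mathcal K})^T(\mathbf c-\mathbf c')$. Let $W=(\mathbf w^{\mathcal K})^T\mathbf c-AB$, and define $W'$ likewise. Then $W-W'$ is the difference of two decoding errors, so $2\operatorname{Var}W\le4\,\mathtt{MSE}_\eta$. Finally,

$$W=(\gamma_{\mathcal K}-1)AB+As_{\mathcal K}+Br_{\mathcal K}+\sum_iw_i^{\mathcal K}\tilde R_i\tilde S_i,$$

and these four terms are uncorrelated. ∎

### B. Proof of Theorem 2

The proof examines inputs for which both shares of one honest node are nearly zero. That node's result can no longer mask a parity check, and the check exposes a second honest node.

By group privacy, changes of size at most $n$ cost at most $n\epsilon$. Measuring the inputs in units of $n$ therefore reduces the claim to $n=1$ and $\eta\ge1$.

Put $\kappa=\mathtt{MSE}_\eta/\eta$ and suppose $\kappa<10^{-8}e^{-2\epsilon}$. By Lemma 3, every $\gamma_{\mathcal K}$ lies in $[\frac12,\frac32]$, and $\mathbb E[r_{\mathcal K}^2+s_{\mathcal K}^2]\le2\kappa$.

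*1) Normalization:* Suppose at most $\mathsf T$ nodes can compute $\gamma A+z$, where $\gamma\ge1/2$ and $z$ depends only on the noise. Comparing $A=0$ with $A=1$ gives $\mathbb P(|z|<\frac14)\le e^\epsilon\,\mathbb P(|z|\ge\frac14)$. Hence

$$\mathbb P(|z|\ge\tfrac14)\ge\tfrac12e^{-\epsilon}. \tag{5}$$

The noise $r_{\mathcal K}$ is too small to satisfy (5). So the sum $\sum_iw_i^{\mathcal K}b_i\tilde A_i=\gamma_{\mathcal K}A+r_{\mathcal K}$ must involve more than $\mathsf T$ nodes, and the same holds for $B$. Thus $\mathsf K=\mathsf T+1$, and $w_i^{\mathcal K}a_ib_i\ne0$ whenever $i\in\mathcal K$. After rescaling the shares, $\mathbf w$ and the columns of $\mathbf H$, we may assume $a_i=b_i=1$ on $\mathcal S$.

*2) Choice of colluders:* Take $\mathcal J\subseteq\mathcal S$ of size $\mathsf T+2$. Up to scale, there is exactly one nonzero vector $\mathbf h$ in the row space of $\mathbf H$ that is supported on $\mathcal J$. Let $j$ maximize $|h_j|$, and write $\mathbf v,\gamma,r,s$ for $\mathbf w^{\mathcal K},\gamma_{\mathcal K},r_{\mathcal K},s_{\mathcal K}$ at $\mathcal K=\mathcal J\setminus\{j\}$.

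Take distinct $i,k\in\mathcal J\setminus\{j\}$ with $|v_i|\ge|v_k|$. The statistic $\sum_lv_l\tilde A_l-v_k(\tilde A_k-\tilde A_i)$ omits node $k$, so (5) applies to $z=r-v_k(\tilde R_k-\tilde R_i)$. Moreover, $\mathbb P(|r|>\frac18)\le128\kappa$ and

$$|v_k(\tilde R_k-\tilde R_i)|\le|v_k(\tilde R_k-\tilde R_j)|+|v_i(\tilde R_i-\tilde R_j)| .$$

Hence one of the two nodes, which we now call $k$, satisfies

$$\mathbb P\big(|\tilde R_k-\tilde R_j|\ge\omega/16\big)\ge\tfrac14e^{-\epsilon}-64\kappa,\qquad\omega\triangleq1/|v_k| . \tag{6}$$

Write $\mathbf v',\gamma',r',s'$ for the quantities at $\mathcal K=\mathcal J\setminus\{k\}$. The difference $\mathbf v-\mathbf v'$ is a multiple of $\mathbf h$, with entries $v_k$ at $k$ and $-v_j'$ at $j$. By the choice of $j$, we have $1/|v_j'|\le\omega$. From the syndrome and its own shares, the set $\mathcal T=\mathcal J\setminus\{j,k\}$ can compute

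$$G=v_k\tilde C_k-v_j'\tilde C_j .$$

*3) A test:* For a candidate pair $(A,B)$, the colluders form the predictions

$$\hat A_k=\frac{\gamma A-\sum_{l\in\mathcal T}v_l\tilde A_l}{v_k},\qquad\hat A_j=\frac{\gamma'A-\sum_{l\in\mathcal T}v'_l\tilde A_l}{v'_j},$$

and likewise $\hat B_k,\hat B_j$. Put $\hat G=v_k\hat A_k\hat B_k-v_j'\hat A_j\hat B_j$. If the true inputs are $(A+t_1,B+t_2)$, then

$$\tilde A_k=\hat A_k+\frac{\gamma t_1+r}{v_k},\qquad\tilde B_k=\hat B_k+\frac{\gamma t_2+s}{v_k}, \tag{7}$$

and the same holds at $j$ with primed quantities. Thus $G-\hat G$ equals

$$(\gamma t_2+s)\hat A_k+(\gamma t_1+r)\hat B_k+\frac{(\gamma t_1+r)(\gamma t_2+s)}{v_k} \tag{8}$$

minus the corresponding expression at $j$.

Let $\theta=10^{-3}$ and $m=\max(|\hat A_k|,|\hat B_k|)$. Let $\mathcal E_{A,B}$ be the set of views for which

$$|\hat A_j|,|\hat B_j|\le\theta\omega,\qquad m\ge\omega/20,\qquad|G-\hat G|\le m/4 . \tag{9}$$

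Let $\mathcal E^1_{A,B}$ and $\mathcal E^2_{A,B}$ be the parts of this set where $m=|\hat B_k|$ and $m=|\hat A_k|$, respectively. Call the noise *good* if $|r|,|s|,|r'|,|s'|\le\theta$. It fails to be good with probability $p\le4\cdot10^6\kappa$.

Suppose first that $t_1=t_2=0$, the noise is good, and the event in (6) occurs. Then the first condition in (9) implies the other two, because (7) and (8) give

$$m\ge(\tfrac1{16}-3\theta)\omega\ge\omega/20,\qquad|G-\hat G|\le2\theta m+4\theta^2\omega\le m/4 .$$

Suppose next that $(t_1,t_2)=(0,1)$ and the noise is good. Then $\mathcal E^2_{A,B}$ cannot occur, since on this event (8) would give

$$|G-\hat G|\ge(\tfrac12-2\theta)m-7\theta\omega>m/4 .$$

Symmetrically, good noise excludes $\mathcal E^1_{A,B}$ when $(t_1,t_2)=(1,0)$.

*4) Averaging over inputs:* Pure DP gives

$$\mathbb P_{A,B}(\mathcal E_{A,B})\le e^\epsilon\big(\mathbb P_{A+1,B}(\mathcal E^1_{A,B})+\mathbb P_{A,B+1}(\mathcal E^2_{A,B})\big).$$

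For fixed noise and fixed $t_1,t_2$, both $\hat A_j-A$ and $\hat B_j-B$ are constant. The first condition in (9) therefore holds on a square of area $(2\theta\omega)^2$ in the $(A,B)$-plane. Integrating the last inequality over the plane, exchanging the integrals and dividing by this area yields

$$\tfrac14e^{-\epsilon}-64\kappa-p\le2e^\epsilon p .$$

Hence $\frac14e^{-\epsilon}\le1.3\cdot10^7e^\epsilon\kappa$, contradicting $\kappa<10^{-8}e^{-2\epsilon}$. ∎

### C. Proof of Theorem 4

Let $k=\mathsf K-\mathsf T$, so that $k\le\mathsf A$ and $2k\le\mathsf T$. Suppose that a private scheme has $\inf_{\eta\ge1}\mathtt{MSE}_\eta/\eta=0$. We derive a rank condition from privacy and then violate it at a limit point of the shares.

*1) The shares are codewords:* By Lemma 3, $\gamma_{\mathcal K}=1$ and $r_{\mathcal K}=s_{\mathcal K}=0$ almost surely, for every $\mathcal K$. In particular, each $\mathbf w^{\mathcal K}$ is nonzero. For any $2\mathsf A$ coordinates, one of these vectors vanishes on all of them, so their span has dimension greater than $2\mathsf A$. Their differences therefore span the row space of $\mathbf H$.

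It follows that, on $\mathcal S$, the vectors

$$\mathbf d=(a_ib_i),\qquad\mathbf R=(b_i\tilde R_i),\qquad\mathbf S=(a_i\tilde S_i)$$

lie almost surely in the code $\mathcal N=\ker\mathbf H$, with $\mathbf w^T\mathbf d=1$ and $\mathbf w^T\mathbf R=\mathbf w^T\mathbf S=0$. Node $i$ knows the $i$-th entries of the codewords $\mathbf X=A\mathbf d+\mathbf R$ and $\mathbf Y=B\mathbf d+\mathbf S$.

Any $\mathsf K$ entries determine a codeword, and $A=\mathbf w^T\mathbf X$. Since $\mathsf T$ nodes cannot determine $A$, we have $k\ge1$, and fewer than $k$ of the $b_i$ vanish on $\mathcal S$. The same holds for the $a_i$. Thus $\mathcal Z=\{i\in\mathcal S:d_i=0\}$ has fewer than $\mathsf T$ elements.

*2) Exposure:* Let $\mathcal O$ be a $\sigma$-compact set of values of $(\mathbf R,\mathbf S)$. Consider a statistic of the view that is a polynomial in $(\mathbf X,\mathbf Y)$. Suppose that, for $B=0$ and noise in $\mathcal O$, each value of the statistic is compatible with only countably many $A$. Then

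$$\mathbb P\big((\mathbf R,\mathbf S)\in\mathcal O\big)\le\delta. \tag{10}$$

To see this, let $\mathcal E_A$ be the event that the statistic is compatible with $A$. The set of compatible pairs is $\sigma$-compact, hence Borel. By Fubini's theorem, $\mathbb P_{0,0}(\mathcal E_A)=0$ for almost every $A\in[0,1]$. For such an $A$, the probability in (10) is at most $\mathbb P_{A,0}(\mathcal E_A)\le\delta$. The same argument applies with $A$ and $B$ exchanged.

*3) A rank condition:* Call $\mathcal T$ *admissible* if $\mathcal Z\subseteq\mathcal T\subseteq\mathcal S$ and $|\mathcal T|=\mathsf T$. Let $\mathbf J_{\mathcal T}$ be the diagonal matrix with entries $0$ on $\mathcal T$ and $1/d_i$ elsewhere. An admissible set can compute

$$\big(\mathbf X_{\mathcal T},\mathbf Y_{\mathcal T},\mathbf H\mathbf J_{\mathcal T}(\mathbf X\circ\mathbf Y)\big). \tag{11}$$

On pairs of codewords $\mathbf u,\mathbf v$ that vanish on $\mathcal T$, consider the linear map

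$$(\mathbf u,\mathbf v)\mapsto\mathbf H\mathbf J_{\mathcal T}(\mathbf u\circ\mathbf Y+\mathbf X\circ\mathbf v). \tag{12}$$

This map is unchanged when multiples of $\mathbf d$ are added to $\mathbf X$ or $\mathbf Y$. On the open set where it is injective, (11) is an immersion of $\mathcal N^2$ and has countable fibers.

Let $\mathcal G$ be the set of pairs of *complex* codewords $(\mathbf X,\mathbf Y)$ for which (12) is non-injective for every admissible $\mathcal T$. This set is algebraic. It is preserved by scaling either argument and by adding multiples of $\mathbf d$ to either argument. By (10) and a union bound,

$$\mathbb P\big((\mathbf R,\mathbf S)\notin\mathcal G\big)\le2^{\mathsf N}\delta .$$

*4) Limit directions:* Write the law of $\mathbf R$ as a countable sum of nonzero measures $\mu_n$, where $\mu_n$ is carried by an irreducible complex variety $\mathcal V_n$ and vanishes on its proper algebraic subsets. To obtain this decomposition, proceed by increasing dimension and remove the restrictions to varieties of positive remaining mass. There are countably many at each stage, because distinct ones meet in lower dimension.

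Each $\mathcal V_n$ lies in every hyperplane that contains $\mathbf R$ almost surely. In particular, $\mathbf w^T$ vanishes on $\mathcal V_n$, so $\hat{\mathcal V}_n=\mathcal V_n+\mathbb C\mathbf d$ is an algebraic set of codewords. Define $\nu_{n'}$, $\mathcal W_{n'}$ and $\hat{\mathcal W}_{n'}$ from $\mathbf S$ in the same way.

Call $\mu_n$ *exposed* if the projection of $\hat{\mathcal V}_n$ onto some $\mathsf T$ coordinates has only finite fibers. Apply (10), for each choice of coordinates, to the union of the corresponding varieties. This shows that the exposed $\mu_n$ have total mass at most $2^{\mathsf N}\delta$. The same holds for the $\nu_{n'}$.

Since $3\cdot2^{\mathsf N}\delta<1$ and $\mathbf R,\mathbf S$ are independent, there are unexposed $\mu_n,\nu_{n'}$ with $(\mu_n\otimes\nu_{n'})(\mathcal G)>0$. A slice of $\mathcal G$ with positive $\mu_n$-mass contains $\mathcal V_n$. By Fubini's theorem, the algebraic set $\{\mathbf Y:\mathcal V_n\times\{\mathbf Y\}\subseteq\mathcal G\}$ has positive $\nu_{n'}$-mass, so it contains $\mathcal W_{n'}$. Hence

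$$\hat{\mathcal V}_n\times\hat{\mathcal W}_{n'}\subseteq\mathcal G .$$

The projection of $\hat{\mathcal V}_n$ onto any prescribed $\mathsf T$ coordinates has an infinite fiber, and an infinite complex algebraic set is unbounded. Normalizing an unbounded sequence in that fiber and passing to a subsequence gives a nonzero codeword $\mathbf X^*$ that vanishes on the prescribed coordinates. In the same way, $\hat{\mathcal W}_{n'}$ gives a nonzero codeword $\mathbf Y^*$ vanishing on any $\mathsf T$ coordinates, chosen separately. As $\mathcal G$ is closed and preserved by scaling, every such pair satisfies $(\mathbf X^*,\mathbf Y^*)\in\mathcal G$.

The codeword $\mathbf X^*$ has at least $2\mathsf A+1$ nonzero entries. It vanishes wherever $b_i=0$, and fewer than $k$ of the $a_i$ vanish. It therefore has at least $k$ nonzero entries outside $\mathcal Z$, and so does $\mathbf Y^*$.

*5) Contradiction:* We choose three $k$-subsets of $\mathcal S\setminus\mathcal Z$ in turn.

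- Let $\mathcal B_1$ be arbitrary, and take $\mathbf X^*$ vanishing on $\mathcal B_1$.
- Let $\mathcal B_2$ lie in the support of $\mathbf X^*$. Take $\mathbf Y^*$ vanishing on $\mathcal B_1\cup\mathcal B_2$, which is possible since $2k\le\mathsf T$.
- Let $\mathcal B_3$ lie in the support of $\mathbf Y^*$.

These sets are disjoint. Since $|\mathcal S|-3k=\mathsf T+2\mathsf A-2k\ge\mathsf T$, some admissible $\mathcal T$ avoids all three.

Let $(\mathbf u,\mathbf v)$ be in the kernel of (12) at $(\mathbf X^*,\mathbf Y^*)$. Then $\mathbf J_{\mathcal T}(\mathbf u\circ\mathbf Y^*+\mathbf X^*\circ\mathbf v)$ is a codeword vanishing on the $\mathsf K$ coordinates $\mathcal T\cup\mathcal B_1$, so it is zero. Its entries on $\mathcal B_2$ show that $\mathbf v$ vanishes on $\mathcal T\cup\mathcal B_2$, so $\mathbf v=\mathbf 0$. Its entries on $\mathcal B_3$ then show that $\mathbf u=\mathbf 0$. Thus (12) is injective, contradicting $(\mathbf X^*,\mathbf Y^*)\in\mathcal G$. ∎

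## V. Conclusion

In the model (1)–(2), publishing the syndrome costs exactly one extra node under pure DP with a given large variance bound. When the error must be bounded over all variances, it costs exactly $\mathsf A$ extra nodes under $(\epsilon,\delta)$-DP with small $\delta>0$ and $2\mathsf A\le\mathsf T$.

Two cases of the latter problem remain open. For $2\mathsf A>\mathsf T$, we show only that the extra cost lies between $\lfloor\mathsf T/2\rfloor$ and $\min(\mathsf A,\mathsf T)$. For $\delta=0$, Theorem 4 applies, but we have no matching construction. Our converses do not cover nodes that randomize their results, or a trusted party that announces only the accused nodes.
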